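\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Proj}{Proj}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Time-integrated Optimal Transport:\\ Optimal Dimension-free Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-integrated Optimal Transport (TiOT) compares two time series under the least favorable weighting of features against time. Nguyen, Chu and Toh solve its entropic version by block coordinate descent. They prove a rate $O(1/k)$ whose constant is linear in the lengths of the series and exponential in $\|C\|_\infty/\eps$, where $C$ is the cost and $\eps$ the regularization. In this work, we obtain the rate $O(M^2/(\eps k^2))$ with an absolute constant, where $M$ is the range of the cost. It holds for arbitrary marginals after $O(R\log\log R)$ iterations, where $R=M/\eps$, and each iteration costs a constant number of Sinkhorn steps. We prove a matching lower bound for symmetric kernel methods, valid up to exponentially many iterations. For the original algorithm we obtain the sharp order $M^2/(\eps k)$. Finally, we solve the unregularized problem to accuracy $\delta$ in $O(M\log n/(\delta\log\log n))$ iterations. Both accelerated bounds improve the best dimension-free or nearly dimension-free first-order bounds that we know, even for classical optimal transport.
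\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability measures through the cheapest coupling between them. Much of its use in machine learning rests on entropic regularization, which allows the Sinkhorn algorithm to solve the problem by matrix--vector products \cite{Cuturi}.

For time series, the ground cost has to weigh a difference in features against a difference in time. Nguyen, Chu and Toh \cite{NCT} maximize the transport cost over this weight. They show that the resulting problem, TiOT, defines a metric, and they solve the dual of its entropic version, eTiOT, by a hybrid block coordinate descent (HBCD). Their main convergence theorem \cite[Theorem~3.6]{NCT} bounds the dual error after $k$ iterations by $\rho_1\rho_2/k$, where $\rho_2\ge2$ and
\begin{equation}\label{eq:old}
\rho_1=(192m+216n+24)\,\frac{\|C\|_\infty^2}{\eps}\exp\Big(\frac{18\|C\|_\infty}{\eps}\Big).
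\end{equation}
Here $m,n$ are the lengths of the series, $\|C\|_\infty$ is the largest cost, and $\eps$ is the regularization parameter. This estimate says little when $\eps$ is small enough for eTiOT to approximate TiOT.

More is known for related problems. Let $M$ be the range of the cost and put $R=M/\eps$. The Sinkhorn algorithm has dual error $O(M^2/(\eps k))$ \cite{DGK}, and rates of this type extend to equitable transport \cite{HML} and to iterative Bregman projections \cite{Peyre}. Euclidean acceleration gives the order $1/k^2$ with constants that grow with $m+n$ \cite{Guminov}. The recent $1/k^2$ estimate of Chen and Xu \cite{ChenXu} assumes a bounded number of restarts per stage. The strongest dimension-free result that we know concerns a single fixed cost: the scaling method of Allen-Zhu, Li, Oliveira and Wigderson \cite[Theorem~4.12]{ALOW} has error $O(M^2/(\eps k^2))$ after a warm start of $O(R\log R)$ iterations. For unregularized OT with $m=n$, the best deterministic first-order bound that we know is $O(M\log n/\delta)$ passes over the cost for accuracy $\delta$, due to Jambulapati and Tian \cite{JT}.

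\paragraph{Our contributions}
We improve the convergence theorem of \cite{NCT} as follows.
\begin{enumerate}[label={-}]
\item We give an accelerated algorithm that solves eTiOT to accuracy $\delta$, with a primal--dual certificate, in
\[
O\big(R\log(2+\log R)+R\sqrt{\eps/\delta}\,\big)
\]
iterations of cost $O(mn)$ (Theorem~\ref{thm:main}). The order $1/k$ becomes $1/k^2$, and both the exponential and the factor $m+n$ in \eqref{eq:old} disappear. For a fixed cost, this also shortens the warm start of \cite{ALOW}.
\item We deduce that TiOT can be solved in $O(M\log n/(\delta\log\log n))$ iterations (Corollary~\ref{cor:exact}). For classical OT this improves the bound of \cite{JT} by a factor $\log\log n$.
\item We show that HBCD itself has error at most $12M^2/(\eps k)$ with a suitable stepsize (Theorem~\ref{thm:hbcd}).
\item We prove lower bounds for $k\le e^{R/8}$ (Theorem~\ref{thm:lower}). The order $M^2/(\eps k)$ is sharp for HBCD. The order $M^2/(\eps k^2)$ is optimal among methods that use kernel products and treat indices symmetrically, and such methods cannot attain it without an initial phase.
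\end{enumerate}

Our algorithm follows the acceleration and primal averaging scheme of Nesterov \cite{Nesterov05} and Tseng \cite{Tseng}. From \cite{ALOW}, which builds on \cite{AO}, we take the box constraint, the norm weighted by a marginal, and the separate treatment of large gradient coordinates. Our additional step is to lower the overloaded coordinates \emph{before} evaluating the gradient. This removes the restriction of \cite{ALOW} to extrapolation steps of size $O(\eps)$. Gains of a factor $\log\log$ from longer multiplicative steps are familiar in distributed covering \cite{BCS}.

All comparisons above concern first-order methods. Sequential augmenting-path algorithms \cite{LMR}, Laplacian solvers \cite{ALOW,CMTV} and almost-linear-time flow algorithms \cite{CKL} give other guarantees for a fixed cost, and we do not claim to improve those.

\paragraph{Structure of the paper}
Section~\ref{sec:tiot} recalls the two problems and introduces the certificate. Section~\ref{sec:bcd} presents the algorithms and their rates, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

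\paragraph{Notation}
We write $\one$ for the all-ones vector, $\one_S$ for the indicator of a set $S$, and $e_j$ for a canonical basis vector. The oscillation of a vector is $\osc(v)=\max_jv_j-\min_jv_j$. The vectors $a\in\R^m$ and $b\in\R^n$ are positive and sum to one. We put
\[
q(\pi)=\pi^\top\one,\qquad \Pi_a=\{\pi\in\R_+^{m\times n}:\pi\one=a\},\qquad \Pi=\{\pi\in\Pi_a:q(\pi)=b\}.
\]
For arrays of total mass one, $\KL(\pi|\pi')=\sum\pi_{ij}\log(\pi_{ij}/\pi'_{ij})$. Logarithms are natural, and matrix norms are entrywise. Arithmetic operations, $\exp$ and $\log$ have unit cost.

\section{Time-integrated Optimal Transport}\label{sec:tiot}

\begin{definition}[TiOT and eTiOT \cite{NCT}]
Let $\alpha=\sum_{i=1}^ma_i\delta_{(x_i,t_i)}$ and $\beta=\sum_{j=1}^nb_j\delta_{(y_j,s_j)}$ be measures on $\R^{d+1}$, and let $p\ge1$. Let $C(w)$ have entries $c_{ij}(w)=w\|x_i-y_j\|_p^p+(1-w)|t_i-s_j|^p$. The TiOT problem is
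\[
\mathcal D_p(\alpha,\beta)^p=\max_{w\in[0,1]}\min_{\pi\in\Pi}\langle C(w),\pi\rangle .
\]
The eTiOT problem adds $\eps\KL(\pi|ab^\top)$ to this objective.
\end{definition}

In dual form, eTiOT asks for the minimum $F^*$, over $\R^m\times\R^n\times[0,1]$, of the convex function
\[
F(u,v,w)=-a^\top u-b^\top v+\eps\sum_{i,j}a_ib_j\exp\Big(\frac{u_i+v_j-c_{ij}(w)}{\eps}\Big)-\eps .
\]
The minimum is attained, since for each $w$ the entropic OT dual has a solution and its value is continuous in $w$. The shift $(u,v)\mapsto(u+\lambda\one,v-\lambda\one)$ preserves $F$, so the normalization $a^\top u=0$ of \cite{NCT} can be imposed at any time.

Throughout, $M\ge\eps$ is a number such that all entries of $C(0)$ and $C(1)$ lie in one interval of length $M$, and $R=M/\eps$. One may always take $M=\max\{\|C\|_\infty,\eps\}$. Subtracting a constant from all costs translates $v$ and changes $F$ by a constant. We therefore assume
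\[
0\le c_{ij}(w)\le M .
\]
In particular, $\tilde C=C(1)-C(0)$ satisfies $\|\tilde C\|_\infty\le M$. The minimizer of $F$ over the block $v$ is $v_j=-\eps\log\sum_ia_ie^{(u_i-c_{ij}(w))/\eps}$. Thus
\begin{equation}\label{eq:osc}
\osc(v)\le M\quad\text{whenever $v$ minimizes $F(u,\cdot,w)$,}
\end{equation}
and likewise for the block $u$.

\subsection{The reduced dual and a certificate}

Let $r\in\R^n$ be a positive probability vector. We take $r=b$ everywhere except in Section~\ref{sec:exact}. For $\pi\in\Pi_a$ and $\xi=(v,w)\in\R^n\times[0,1]$, define
\begin{align*}
\cL(\pi,\xi)&=\langle q(\pi)-b,v\rangle-\langle C(w),\pi\rangle-\eps\KL(\pi|ar^\top),\\
f(\xi)&=\max_{\pi\in\Pi_a}\cL(\pi,\xi)=\eps\sum_ia_i\log\sum_jr_je^{(v_j-c_{ij}(w))/\eps}-b^\top v .
\end{align*}
The last equality is the Gibbs variational principle, and the maximizer is
\[
\pi(\xi)_{ij}=a_i\,\frac{r_je^{(v_j-c_{ij}(w))/\eps}}{\sum_lr_le^{(v_l-c_{il}(w))/\eps}} .
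\]
For $r=b$ we have $f(v,w)=\min_uF(u,v,w)$. One exact update of $u$ therefore turns $\xi$ into a point $\zeta=(u,v,w)$ with $F(\zeta)=f(\xi)$.

Let $Q=[-M,M]^n\times[0,1]$. We measure progress by the computable quantity
\begin{equation}\label{eq:G}
\begin{aligned}
G(\xi,\pi)&=f(\xi)-\min_{\chi\in Q}\cL(\pi,\chi)\\
&=f(\xi)+\max_{w\in[0,1]}\langle C(w),\pi\rangle+\eps\KL(\pi|ar^\top)+M\|q(\pi)-b\|_1 .
\end{aligned}
\end{equation}

\begin{lemma}[certificate]\label{lem:cert}
If $r=b$, then $f(\xi)-F^*+\frac M2\|q(\pi)-b\|_1\le G(\xi,\pi)$ for all $\xi$ and all $\pi\in\Pi_a$.
\end{lemma}
\begin{proof}
By \eqref{eq:osc} and a shift, $f$ has a minimizer $\xi^*=(v^*,w^*)$ with $\|v^*\|_\infty\le M/2$. The point $\chi=(v^*-\frac M2\operatorname{sign}(q(\pi)-b),w^*)$ lies in $Q$, and
\[
\cL(\pi,\chi)=\cL(\pi,\xi^*)-\tfrac M2\|q(\pi)-b\|_1\le F^*-\tfrac M2\|q(\pi)-b\|_1 .\qedhere
\]
\end{proof}

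We write $f_0$ and $G_0$ for the same quantities with $\eps=0$, so that
\[
f_0(v,w)=\sum_ia_i\max_j\big(v_j-c_{ij}(w)\big)-b^\top v .
\]
If $r$ is uniform, then $0\le\KL(\pi|ar^\top)\le\log n$ on $\Pi_a$. In that case
\begin{equation}\label{eq:bias}
f_0-\eps\log n\le f\le f_0,\qquad |G-G_0|\le\eps\log n .
\end{equation}

\section{Block coordinate descent algorithms for solving eTiOT}\label{sec:bcd}

\subsection{The rate of HBCD}

Given $\zeta^k=(u^k,v^k,w^k)$, HBCD minimizes $F$ exactly over $u$, then exactly over $v$, and sets
\[
w^{k+1}=\Proj_{[0,1]}\big(w^k-\eta\nabla_wF(u^{k+1},v^{k+1},w^k)\big).
\]
Our first estimate adapts the Pinsker argument of \cite{DGK}, which was combined with a projected gradient block in \cite{HML}.

\begin{theorem}[dimension-free rate of HBCD]\label{thm:hbcd}
If $\eta>0$ and $\eta\|\tilde C\|_\infty^2\le\eps$, then for every starting point and every $k\ge1$,
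\[
F(\zeta^k)-F^*\le\frac{8M^2/\eps+4\max\{1/\eta,M\}}{k}.
\]
For $\eta=\eps/M^2$, the right-hand side is $12M^2/(\eps k)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hbcd}.
\end{proof}

The hypothesis includes the stepsize $\eps\|\tilde C\|_\infty^{-2}e^{-6\|C\|_\infty/\eps}$ used in \cite{NCT}. Theorem~\ref{thm:lower}(iii) will show that no choice of stepsize gives a better order, so we now change the iteration.

\subsection{An accelerated algorithm}

Algorithm~\ref{alg} eliminates the block $u$ and applies momentum to $(v,w)$. The curvature of $f$ in the coordinate $v_j$ is controlled by the current column sum $q_j$, which can be far larger than $b_j$. Lines~\ref{l:S} and~\ref{l:damp} lower the potentials of these overloaded columns, and the gradient step then leaves them fixed. The projection onto $Q$ is coordinatewise clipping.

We call one pass of the inner loop an \emph{iteration}, and one pass of the outer loop a \emph{stage}. An iteration costs $O(mn)$ operations.

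\begin{algorithm}[ht]
\caption{Accelerated algorithm for the eTiOT problem.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input} $a$, $b$, $C(\cdot)$, $M$, $\eps$, and an accuracy $\delta>0$.
\State \textbf{Initialize} $\xi=z=(0,\tfrac12)$, \ $\bar\pi=ab^\top$, \ $\gamma=M$.
\While{$\gamma>\delta$}
  \State $\sigma\gets\frac16\log(1+\sqrt{\gamma/\eps})$, \ $\tau\gets\sigma\eps/M$, \ $L\gets2e^{7\sigma}/\eps$
  \For{$\lceil2/\tau\rceil$ iterations}
    \State $\xi'\gets(1-\tau)\xi+\tau z$
    \State $S\gets\{j:q_j(\pi(\xi'))>e^{2\sigma}b_j\}$\label{l:S}
    \State $\xi''\gets\xi'-2\tau M(\one_S,0)$, \ $\pi\gets\pi(\xi'')$\label{l:damp}
    \State $g_j\gets q_j(\pi)/b_j-1$ for $j\notin S$, \ $g_j\gets0$ for $j\in S$, \ $g_{n+1}\gets-\langle\tilde C,\pi\rangle/M^2$
    \State $z^+\gets\Proj_Q\big(z-g/(L\tau)\big)$
    \State $\xi\gets\xi''+\tau(z^+-z)$, \ $z\gets z^+$, \ $\bar\pi\gets(1-\tau)\bar\pi+\tau\pi$
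  \EndFor
  \State $\gamma\gets\gamma/2$
\EndWhile
\State \Return $\xi$, $\bar\pi$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[progress in one stage]\label{lem:stage}
Let $0<\eps,\gamma\le M$, and let $r$ be any positive probability vector. Start a stage from any $\xi\in\R^n\times[0,1]$, $z\in Q$ and $\bar\pi\in\Pi_a$ with $G(\xi,\bar\pi)\le9\gamma/8$. Then the stage ends with $G(\xi,\bar\pi)\le3\gamma/8$, and its number of iterations is at most
\[
\frac{13M}{\eps\log(1+\sqrt{\gamma/\eps})}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stage}.
\end{proof}

Summing over the stages gives our main result.

\begin{theorem}[accelerated dimension-free rate]\label{thm:main}
For every $\delta>0$, Algorithm~\ref{alg} returns a pair with $G(\xi,\bar\pi)\le\delta$ after at most
\begin{equation}\label{eq:count}
78R\log(2+\log R)+65R\sqrt{\eps/\delta}
\end{equation}
iterations. In particular, run the algorithm without its stopping test for $k\ge156R\log(2+\log R)$ iterations. Let $(\xi,\bar\pi)$ be the result of the last completed stage, and obtain $\zeta$ from $\xi$ by an exact update of $u$. Then
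\begin{equation}\label{eq:rate}
F(\zeta)-F^*+\frac M2\|q(\bar\pi)-b\|_1\le\frac{(130M)^2}{\eps k^2}.
\end{equation}
\end{theorem}
\begin{proof}
Initially $f(\xi)\le0$, and the last two terms of \eqref{eq:G} vanish, so $G\le M$. By Lemma~\ref{lem:stage}, $G\le\gamma$ holds each time the stopping test is evaluated. Hence the output satisfies $G\le\delta$.

The number of iterations is at most $13R\sum_x1/\log(1+\sqrt x)$, where $x$ ranges over those of the numbers $R,R/2,R/4,\dots$ that exceed $\delta/\eps$. At most $J=\lceil\log_2R\rceil$ of them exceed $1$. The $j$-th smallest of these exceeds $2^{j-1}$, and so satisfies $1+\sqrt x\ge2x^{1/4}\ge2^{(j+3)/4}$. Their contribution to the sum is at most
\[
\frac4{\log2}\sum_{j=1}^J\frac1{j+3}\le6\log(1+J/3)\le6\log(2+\log R).
\]
For $x\le1$ we have $\log(1+\sqrt x)\ge\sqrt x\log2$. These terms contribute at most
\[
\frac{\sqrt{\eps/\delta}}{(1-2^{-1/2})\log2}\le5\sqrt{\eps/\delta}.
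\]
This proves \eqref{eq:count}. For $\delta=(130R/k)^2\eps$, each term of \eqref{eq:count} is at most $k/2$. Later stages preserve $G\le\delta$, so Lemma~\ref{lem:cert} gives \eqref{eq:rate}.
\end{proof}

We add two remarks on the scope of the proof.
\begin{enumerate}[label={-}]
\item The new iterate $\xi$ enters the analysis only through an upper bound on $f(\xi)$. It may therefore be replaced by any point of $\R^n\times[0,1]$ with no larger value, such as the result of an HBCD iteration with $\eta=\eps/M^2$.
\item The weight need not be a scalar. Replace $[0,1]$ by a compact convex set $W$ of Euclidean diameter at most $1$, and let each $c_{ij}:W\to[0,M]$ be affine with $\|\nabla c_{ij}\|_2\le M$. Start from any point of $W$, use $\nabla c_{ij}$ in place of $\tilde C_{ij}$, and read products of weights as inner products. The proofs of Lemma~\ref{lem:stage} and Theorem~\ref{thm:main} are unchanged. Each iteration then needs one gradient in $w$ and one projection onto $W$.
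\end{enumerate}

\subsection{Solving the unregularized problem}\label{sec:exact}

For TiOT itself, let $M>0$ bound the range of the cost. We run Algorithm~\ref{alg} with $r=\one/n$, and set $\eps=\gamma/(8\log n)$ at the start of each stage.

\begin{corollary}[complexity of TiOT]\label{cor:exact}
Let $n\ge2$ and $\delta>0$. This variant stops after at most
\[
\frac{208\,M\log n}{\delta\log(1+\sqrt{8\log n})}
\]
iterations. Its output $\xi=(v,w)$, together with a coupling $\hat\pi\in\Pi$ computed from $\bar\pi$ in $O(mn)$ operations, satisfies
\[
-f_0(\xi)\le\min_{\pi\in\Pi}\langle C(w),\pi\rangle\le\mathcal D_p(\alpha,\beta)^p\le\max_{w'\in[0,1]}\langle C(w'),\hat\pi\rangle\le-f_0(\xi)+\delta .
\]
\end{corollary}
\begin{proof}
Initially $G_0\le M$. If $G_0\le\gamma$ at the start of a stage, then $G\le9\gamma/8$ by \eqref{eq:bias}. The stage ends with $G\le3\gamma/8$, and hence with $G_0\le\gamma/2$. Thus the output has $G_0\le\delta$. The iteration count follows from Lemma~\ref{lem:stage} and $\sum_{\gamma>\delta}1/\gamma\le2/\delta$.

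We round as in \cite{AWR}. Multiply column $j$ of $\bar\pi$ by $\min\{1,b_j/q_j(\bar\pi)\}$ to obtain $\pi'$. This removes mass $\mu=\frac12\|q(\bar\pi)-b\|_1$. Put
\[
\hat\pi=\pi'+(a-\pi'\one)(b-q(\pi'))^\top/\mu,
\]
or $\hat\pi=\bar\pi$ if $\mu=0$. Then $\hat\pi\in\Pi$, and $\langle C(w'),\hat\pi\rangle\le\langle C(w'),\bar\pi\rangle+M\mu$ for every $w'$. With \eqref{eq:G}, this gives the last inequality of the statement. The others follow from weak duality and the definition of $\mathcal D_p$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now examine how far these rates can be improved by algorithms of the same kind.

\begin{definition}[symmetric kernel method]\label{def:model}
A \emph{round} chooses a matrix $K$ with entries $K_{ij}=\varphi(c_{ij}(0),c_{ij}(1))$, for some function $\varphi$, and vectors $g\in\R^m$, $h\in\R^n$. It computes $Kh$ and $K^\top g$. The \emph{history} of row $i$ consists of $a_i$ and the $i$-th entries of all products $Kh$ computed so far. The history of column $j$ consists of $b_j$ and the $j$-th entries of all products $K^\top g$ computed so far.

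A \emph{symmetric kernel method} performs such rounds and outputs $(u,v,w)$, subject to one rule: indices with equal histories receive equal entries in each $g$, in each $h$, and in the output $v$. All other choices may depend on the instance in any way.
\end{definition}

The definition permits coordinatewise nonlinearities, momentum, changes of $\eps$ and $w$, and arbitrary stepsizes. It includes Algorithm~\ref{alg}, with four rounds per iteration, and HBCD started at $v^0=0$, with two.

\begin{theorem}[lower bounds]\label{thm:lower}
Let $p\ge1$, $R=M/\eps\ge48$ and $1\le k\le e^{R/8}$. Each of the following statements holds for some eTiOT instance whose costs lie in an interval of length $M$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item The output $\zeta$ of every symmetric kernel method with $k$ rounds satisfies
\[
F(\zeta)-F^*\ge\frac\eps{40}\min\Big\{1,\frac R{16k}\Big\}^2 .
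\]
\item If $32k\log(19k)\le R$, the output of every such method satisfies $F(\zeta)-F^*\ge M/8$.
\item If $k\ge R$, then HBCD started at $v^0=0$, $w^0=1$, with any stepsize $\eta>0$, satisfies
\[
F(\zeta^k)-F^*\ge\frac{M^2}{160\,\eps(k+1)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (i) uses a chain, as in Nesterov's lower bound for smooth convex minimization \cite{Nesterov04}. It matches \eqref{eq:rate} up to an absolute constant. Part (ii) adapts the indistinguishability construction of Kuhn, Moscibroda and Wattenhofer \cite{KMW}; see also \cite{CL}. It shows that a bound $O(M^2/(\eps k^2))$ cannot hold for all $k$ in this model. It also shows that the long steps in the first stages are optimal: accuracy $M/16$ requires $\Omega(R/\log R)$ rounds, and Algorithm~\ref{alg} reaches it in four stages of $O(R/\log R)$ iterations. Part (iii) matches Theorem~\ref{thm:hbcd}.

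\section{Conclusions}\label{sec:concl}

We have shown that eTiOT can be solved at the rate $O(M^2/(\eps k^2))$ by iterations of Sinkhorn cost, independently of the marginals and of the lengths of the series. Among symmetric kernel methods, this order is optimal from $k\asymp R\log\log R$ up to a number of iterations exponential in $R$. The same iteration solves TiOT in $O(M\log n/(\delta\log\log n))$ steps.

Two questions remain. At accuracies comparable to $\eps$, our upper and lower bounds on the number of iterations differ by a factor $\log\log R$. Also, the hard instances in Theorem~\ref{thm:lower}(i) and (ii) have high-dimensional features and constant time stamps within each series. They do not exclude faster rates for scalar series on a regular grid.

\appendix

\section{Proof of theorem \ref{thm:hbcd}}\label{app:hbcd}

The normalization in \cite{NCT} adds a constant to $u^{k+1}$, and the following update subtracts it from $v^{k+1}$. We may therefore omit it. Fix a minimizer $(u^*,v^*,w^*)$ and $k\ge1$, and put
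\[
\delta_k=f(v^k,w^k)-F^*,\qquad \pi'=\pi(v^k,w^k),\qquad q=q(\pi'),\qquad \theta=\|q-b\|_1 .
\]

\textbf{Step 1: the error.} After the update of $u$, the value of $F$ is $F^*+\delta_k$. The update of $v$ replaces $\pi'$ by $\pi_{ij}=\pi'_{ij}b_j/q_j$, so $\|\pi-\pi'\|_1=\theta$. By Pinsker's inequality, it lowers $F$ by $\eps\KL(b|q)\ge\eps\theta^2/2$.

The gradient used in the update of $w$ is $g=-\langle\tilde C,\pi\rangle$. Let $\rho=\max\{0,g(w^k-w^*)\}$, so that $\rho\le|g|\le M$. By \eqref{eq:osc}, $\osc(v^k-v^*)\le2M$. Since $q-b$ has sum zero, convexity of $f$ gives
\begin{equation}\label{eq:err}
\delta_k\le\langle q-b,v^k-v^*\rangle-\langle\tilde C,\pi'\rangle(w^k-w^*)\le2M\theta+\rho .
\end{equation}

\textbf{Step 2: the update of $w$.} Let $\omega=w^{k+1}-w^k$. The projection gives $\omega^2/\eta\le-g\omega$, and $|\omega|\|\tilde C\|_\infty\le\eta\|\tilde C\|_\infty^2\le\eps$. Since $e^x\le1+x+\frac34x^2$ for $|x|\le1$, this update changes $F$ by
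\[
\eps\sum_{i,j}\pi_{ij}\big(e^{-\omega\tilde C_{ij}/\eps}-1\big)\le g\omega+\frac{3\omega^2}{4\eta}\le-\frac{|g\omega|}4 .
\]
If $\rho>0$, the step points towards $w^*$, so $|\omega|\ge\min\{\eta|g|,|w^k-w^*|\}$. In all cases, therefore,
\[
|g\omega|\ge\min\{\eta\rho^2,\rho\}\ge\rho^2/\kappa,\qquad \kappa=\max\{1/\eta,M\}.
\]

\textbf{Step 3: the recursion.} Put $B=8M^2/\eps+4\kappa$. By \eqref{eq:err} and the Cauchy--Schwarz inequality, $\delta_k^2\le B\big(\eps\theta^2/2+\rho^2/(4\kappa)\big)$. Hence
\[
\delta_{k+1}\le F(\zeta^{k+1})-F^*\le\delta_k-\delta_k^2/B .
\]
The function $x-x^2/B$ is at most $B/4$ and increases on $[0,B/2]$. Induction gives $F(\zeta^k)-F^*\le B/k$ for $k\ge2$.

For $k=1$, consider the gradient of $F$ at $(u^1,v^1,w^0)$. Its $v$-part vanishes, its $u$-part has sum zero and $\ell_1$-norm at most $2$, and its $w$-part has absolute value at most $M$. Since $\osc(u^1-u^*)\le2M$, convexity bounds the error at this point by $3M\le B$. As in Step~2, the update of $w$ does not increase $F$. \qed

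\section{Proof of lemma \ref{lem:stage}}\label{app:stage}

We have $\tau\le\sqrt{\gamma\eps}/(6M)\le1/6$. Thus $\lceil2/\tau\rceil\le13/(6\tau)$, which is the stated number of iterations.

Equip $\R^n\times\R$ with the inner product
\[
\langle(v,w),(v',w')\rangle_*=\sum_jb_jv_jv_j'+M^2ww' .
\]
Clipping is the projection onto $Q$ for this inner product, and the squared diameter of $Q$ is $5M^2$. Consider one iteration, from $(\xi,z,\bar\pi)$ to $(\xi^+,z^+,\bar\pi^+)$. The weight component of $\xi^+$ is that of $(1-\tau)\xi+\tau z^+$, so it stays in $[0,1]$. Write $q=q(\pi)$ and fix $\chi\in Q$.

\textbf{Step 1: the column sums.} Since $2\tau M=2\sigma\eps$, line~\ref{l:damp} multiplies the numerators of $\pi(\xi')$ in the columns of $S$ by $e^{-2\sigma}$. It leaves the other numerators unchanged, and it multiplies each denominator by a number in $[e^{-2\sigma},1]$. By the definition of $S$,
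\begin{equation}\label{eq:cols}
q_j\ge b_j\quad(j\in S),\qquad q_j\le e^{4\sigma}b_j\quad(j\notin S).
\end{equation}

\textbf{Step 2: a lower model.} The affine function $\cL(\pi,\cdot)$ lies below $f$ and agrees with it at $\xi''$. Its Euclidean gradient is $(q-b,-\langle\tilde C,\pi\rangle)$. We have
\[
(1-\tau)\xi+\tau\chi-\xi''=\tau(\chi-z)+2\tau M(\one_S,0).
\]
The coordinates of this vector in $S$ are nonnegative, because $\chi_j-z_j\ge-2M$. By \eqref{eq:cols}, so are those of $q-b$. Dropping these coordinates from the inner product yields
\begin{equation}\label{eq:low}
(1-\tau)f(\xi)+\tau\cL(\pi,\chi)\ge\cL\big(\pi,(1-\tau)\xi+\tau\chi\big)\ge f(\xi'')+\tau\langle g,\chi-z\rangle_* .
\end{equation}

\textbf{Step 3: an upper model.} Write $(h,\omega)=\xi^+-\xi''=\tau(z^+-z)$. Then $h$ vanishes on $S$, $\|h\|_\infty\le2\tau M$, and $|\omega|\le\tau$. The numbers $X_{ij}=(h_j-\omega\tilde C_{ij})/\eps$ therefore satisfy $|X_{ij}|\le3\sigma$. Using $\log x\le x-1$ and Taylor's formula for the exponential, we obtain
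\begin{align*}
f(\xi^+)-f(\xi'')&=\eps\sum_ia_i\log\sum_j\frac{\pi_{ij}}{a_i}e^{X_{ij}}-b^\top h\\
&\le\eps\sum_{i,j}\pi_{ij}X_{ij}-b^\top h+\frac{\eps e^{3\sigma}}2\sum_{i,j}\pi_{ij}X_{ij}^2\\
&\le\langle g,(h,\omega)\rangle_*+\frac{e^{3\sigma}}\eps\Big(\sum_{j\notin S}q_jh_j^2+M^2\omega^2\Big).
\end{align*}
By \eqref{eq:cols} and $L=2e^{7\sigma}/\eps$, it follows that
\begin{equation}\label{eq:up}
f(\xi^+)\le f(\xi'')+\tau\langle g,z^+-z\rangle_*+\frac{L\tau^2}2\|z^+-z\|_*^2 .
\end{equation}

\textbf{Step 4: contraction.} The projection satisfies $\langle z-g/(L\tau)-z^+,\chi-z^+\rangle_*\le0$. Equivalently,
\[
\tau\langle g,z^+-\chi\rangle_*\le\frac{L\tau^2}2\big(\|\chi-z\|_*^2-\|\chi-z^+\|_*^2-\|z^+-z\|_*^2\big).
\]
Together with \eqref{eq:low} and \eqref{eq:up}, this gives
\begin{equation}\label{eq:step}
f(\xi^+)\le(1-\tau)f(\xi)+\tau\cL(\pi,\chi)+\frac{L\tau^2}2\big(\|\chi-z\|_*^2-\|\chi-z^+\|_*^2\big).
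\end{equation}
Define
\[
E=f(\xi)-\cL(\bar\pi,\chi),\qquad P=\frac{L\tau^2}2\big(5M^2-\|\chi-z\|_*^2\big)\in[0,\,5\eps\sigma^2e^{7\sigma}].
\]
Since $\cL$ is concave in its first argument, \eqref{eq:step} implies
\[
E^+-P^+\le(1-\tau)E-P\le(1-\tau)(E-P).
\]
At the start of the stage, $E-P\le G\le9\gamma/8$. We iterate $\lceil2/\tau\rceil$ times and then maximize over $\chi\in Q$. At the end of the stage,
\[
G(\xi,\bar\pi)\le\tfrac98e^{-2}\gamma+5\eps\sigma^2e^{7\sigma}.
\]
Finally,
\[
\sqrt{\gamma/\eps}=e^{6\sigma}-1\ge e^{6\sigma}-e^\sigma=2e^{7\sigma/2}\sinh(5\sigma/2)\ge5\sigma e^{7\sigma/2},
\]
so $5\eps\sigma^2e^{7\sigma}\le\gamma/5$. The lemma follows because $\frac98e^{-2}+\frac15<\frac38$. \qed

\section{Proof of theorem \ref{thm:lower}}\label{app:lower}

Each instance comes from a nonzero matrix $A\in\{0,1\}^{m\times n}$. Let $d_i$ be its row sums, $\Delta=\max_id_i$, and $\lambda=(M/2)^{1/p}$. Take features in $\R^{n+1}$ and time stamps
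\[
x_i=\lambda\Big(\sum_jA_{ij}e_j+(\Delta-d_i)^{1/p}e_{n+1}\Big),\quad y_j=\lambda e_j,\quad t_i=0,\quad s_j=\lambda(\Delta-1)^{1/p}.
\]
Then $\|x_i-y_j\|_p^p=\frac M2(\Delta+1-2A_{ij})$. After subtracting the constant $\frac M2(\Delta-1)$, the costs are
\[
c_{ij}(w)=wM(1-A_{ij}).
\]
Every matrix $K$ in Definition~\ref{def:model} is then a linear combination of $A$ and $\one\one^\top$. Only the products $Ah$ and $A^\top g$ can separate equal histories. Since $F(u,v,w)\ge f(v,w)$, it suffices to bound $f(v,w)-F^*$ from below.

\medskip
\textbf{Proof of (i).} Let $m=8k$ and $n=m+1$, and let $A_{ij}=1$ exactly when $j\in\{i,i+1\}$. Put
\[
\mu=\min\Big\{1,\frac R{2m}\Big\},\quad \rho=\frac{e^\mu}{1+e^\mu},\quad a=\frac{\one}m,\quad b=\frac1m\sum_{i=1}^m\big(\rho e_i+(1-\rho)e_{i+1}\big).
\]
Then $b_j=1/m$ for $2\le j\le m$. Row $i$ is adjacent to columns $i,i+1$, and an interior column $j$ is adjacent to rows $j-1,j$. By induction, after $l$ rounds the rows $l+1,\dots,m-l$ have equal histories, and so do the columns $l+2,\dots,m-l$.

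Put $\phi_j=v_j/\eps+\log b_j$. The output thus has $\phi_i=\phi_{i+1}$ for at least $m-2k-2\ge m/2$ indices $i$. For any $(v,w)$,
\[
\frac{f(v,w)}\eps=\sum_jb_j\log b_j+\frac1m\sum_{i=1}^m\Big[\log\sum_je^{\phi_j-c_{ij}(w)/\eps}-\rho\phi_i-(1-\rho)\phi_{i+1}\Big].
\]
Let $H=-\rho\log\rho-(1-\rho)\log(1-\rho)$. Keeping only the terms $j=i,i+1$ shows that each bracket is at least $H$, and at least $\log2$ when $\phi_i=\phi_{i+1}$.

For comparison, take $\phi_j=-\mu j$ and $w=1$. The two terms $j=i,i+1$ then give exactly $H$. Each other term is at most $e^{\phi_i+m\mu-R}\le e^{\phi_i-R/2}$, so each bracket is at most $H+me^{-R/2}$. Pinsker's inequality gives $\log2-H\ge\frac12\tanh^2(\mu/2)\ge\mu^2/10$. The output therefore satisfies
\[
\frac{f(v,w)-F^*}\eps\ge\frac{\mu^2}{20}-8ke^{-R/2}.
\]
Since $\mu\ge1/k$ and $k^3\le e^{3R/8}$, the last term is at most $8e^{-R/8}\mu^2\le\mu^2/40$. This proves (i).

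\medskip
\textbf{Proof of (ii).} We first build a bipartite graph with nonnegative integer edge weights. Its vertices are called row blocks and column blocks, and degrees are weighted. Start with a set $X$ of $9k$ row blocks and two sets $T,D$ of $9k$ column blocks each. Join every block of $X$ to every block of $T$ with weight $1$.

Now add blocks $Z_1,\dots,Z_{2k}$ in order, where $Z_l$ is a row block for odd $l$ and a column block for even $l$. Join $Z_l$ to each existing block on the opposite side, with the weight that raises the degree of that block to the current maximum on its side. Let $V_l$ be the set of blocks present once $Z_l$ has been added. Adding $Z_{l-1}$ equalizes the degrees on one side, and adding $Z_l$ equalizes those on the other. Hence, for $2\le l\le2k$:
\begin{itemize}
\item[$(*)$] In the subgraph induced by $V_l$, all row blocks of $V_{l-1}$ have the same degree, and so do all column blocks of $V_{l-1}$.
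\end{itemize}
Each addition multiplies the maximum degree by at most $19k$, so all weights are at most $N=(19k)^{2k+1}$. Replace each block by $N$ indices. Replace each edge by an $N\times N$ circulant $0$--$1$ matrix whose row and column sums equal the weight of the edge. This defines $A$, and we take $a,b$ uniform. We have $n=(19k)^{2k+2}\le(19k)^{4k}$, so $\eps\log n\le M/8$.

We claim that after $2k-l$ rounds, for $k\le l\le2k$, histories are constant on each block, on all rows of $V_l$, and on all columns of $V_l$. This is clear for $l=2k$. Suppose it holds for some $l>k$. By $(*)$, for every $l'\ge l$, the total weight from a row block of $V_{l-1}$ to the columns of $V_{l'}$ does not depend on that row block. Taking differences, neither does its weight to any column block $Z_{l'}$ with $l'>l$. The next vector $h$ is constant on the columns of $V_l$ and on each block. Hence $Ah$ is constant on the rows of $V_{l-1}$, and it is also constant on each block. The same argument applies to $A^\top g$, which proves the claim.

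The output $v$ therefore takes a single value $\nu$ on $T\cup D$. Shift $v$ so that $\max_jv_j=0$, which does not change $f$ or $f_0$, and put $\nu'=\max\{\nu,-M\}\le0$. Every row has $\max_j(v_j-c_{ij}(w))\ge-M$. For a row of $X$ this maximum is at least $\nu'$, since the row has a column of zero cost in $T$. The sets $X$, $T$ and $D$ have masses $9/10$, $9/19$ and $9/19$. Thus
\[
f_0(v,w)\ge\tfrac9{10}\nu'-\tfrac1{10}M-\tfrac{18}{19}\nu'\ge-\tfrac1{10}M .
\]
No edge joins $X$ to $D$, so $f_0(M\one_D,1)\le\frac1{10}M-\frac9{19}M$. By \eqref{eq:bias},
\[
f(v,w)-F^*\ge\big(\tfrac9{19}-\tfrac15-\tfrac18\big)M>\tfrac18M .
\]

\medskip
\textbf{Proof of (iii).} Let $A$ be the $2\times2$ identity matrix and $a=(\frac12,\frac12)$. Choose $b$ with $\log(b_1/b_2)=\ell$, where $\ell=R/(4k+4)\le1/4$. Since $\nabla_wF\le0$ everywhere, the weight stays equal to $1$.

Put $\vartheta=(v_1-v_2)/\eps+\ell$ and $\psi(x)=1/(1+e^{-x})$. The column sums of $\pi(v,1)$ are
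\[
q_1=\tfrac12\big(\psi(\vartheta+R)+\psi(\vartheta-R)\big),\qquad q_2=1-q_1 ,
\]
and HBCD maps $\vartheta$ to $\vartheta+\ell-\log(q_1/q_2)$. The function $\log(q_1/q_2)$ vanishes at $\vartheta=0$. Its derivative lies in $[0,1]$, because $\psi'=\psi(1-\psi)$ and $x(1-x)$ is concave. Starting from $\vartheta_0=\ell$, we obtain $0\le\vartheta_k\le(k+1)\ell=R/4$.

The value $f(v,1)$ depends only on $\vartheta$, and its derivative is $\eps(q_1-b_1)$. We have $b_1\ge\frac12+\ell/5$ and $\ell\ge6e^{-R/8}$. For $\vartheta\le R/2$, it follows that
\[
q_1-b_1\le\tfrac12e^{-R/2}-\ell/5\le-\ell/10 .
\]
Integrating from $\vartheta_k$ to $R/2$ gives
\[
f(v^k,1)-F^*\ge\frac{\eps R\ell}{40}=\frac{M^2}{160\,\eps(k+1)} .
\]
This completes the proof. \qed

\end{document}
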